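\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S^{N-1}}
\newcommand{\Mat}{\mathbb R^{d\times N}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H^{N-1}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L^N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sE}{\mathsf E}
\newcommand{\sB}{\mathsf B}
\newcommand{\de}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
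\newtheorem{ass}[theorem]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Exact realization of energies for structured deformations]{Exact realization of energies for structured deformations by periodic media of bounded contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The energies that periodic homogenization can assign to vector-valued structured deformations are characterized on bounded sets of strains. Every positive quasiconvex-convex bulk density with the natural growth, together with any compatible surface density, is produced by a single periodic medium. The surface density is attained exactly, and so is the bulk density on any prescribed bounded set. No degenerate limit is involved: the contrast, the geometry, and the elastic energy of the medium are fixed in advance, and only its interfacial energy depends on the target. The proof combines a self-similar mechanism of sliding blocks, which has an arbitrary convex response, with a representation of Lipschitz functions as minima of convex functions over a fixed product of Cantor sets.
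\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A homogenization theorem computes the macroscopic energy of a given microstructure. Those who formulate constitutive laws need the converse as well: they must know which macroscopic energies have a microstructure behind them. In classical hyperelasticity the answer is immediate if arbitrary constituents are allowed, since a quasiconvex density is its own homogenization. This is no longer so when the macroscopic theory has more kinematical variables than the microscopic one.

Such is the case for the structured deformations of Del Piero and Owen \cite{DO}. In the variational setting of Choksi and Fonseca \cite{CF}, they are the pairs
\[
(g,G)\in SD_p(\Omega)\coloneqq SBV(\Omega;\R^d)\times L^p(\Omega;\Mat).
\]
The field $G$ is the part of the strain $\nabla g$ that is due to smooth submacroscopic changes, and the remainder $\nabla g-G$ comes from slips and separations, or disarrangements. Let $p>1$, let $W$ and $\psi$ be periodic in their first variable, and set
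\[
E_\eps(u)\coloneqq\int_\Omega W\Big(\frac x\eps,\nabla u\Big)\de x+\int_{\Omega\cap S_u}\psi\Big(\frac x\eps,[u],\nu_u\Big)\de\cH .
\]
Given $\eps_n\to0$, the homogenized energy is
\[
I_{\hom}(g,G)\coloneqq\inf\Big\{\liminf_{n\to\infty}E_{\eps_n}(u_n):\ u_n\to g\text{ in }L^1,\ \nabla u_n\rightharpoonup G\text{ in }L^p\Big\},
\]
where $u_n\in SBV(\Omega;\R^d)$. For continuous $W$ and $\psi$, Amar, Matias, Morandotti, and Zappale \cite{AMMZ} proved that
\begin{equation}\label{rep}
I_{\hom}(g,G)=\int_\Omega H_{\hom}(\nabla g,G)\de x+\int_{\Omega\cap S_g}h_{\hom}([g],\nu_g)\de\cH,
\end{equation}
with densities given by the cell formulae \eqref{Hhom} and \eqref{hhom} below. See \cite{BMZ} for weaker hypotheses and \cite{DF} for relaxation with cohesive surface terms.

Here we ask which pairs $(H_{\hom},h_{\hom})$ occur. There are good reasons to expect strong restrictions. The function $H_{\hom}$ depends on two matrices, whereas $W(x,\cdot)$ depends on one, and $\psi(x,\cdot,\nu)$ is positively homogeneous. For homogeneous media, Choksi and Fonseca asked whether the relaxed bulk density is a function of $G$ plus a function of $\nabla g-G$. Larsen \cite{La} showed that it need not be. On the other hand, purely interfacial energies relax to a sublinear function of $\nabla g-G$ \cite{Si}, and it was observed in \cite{KKMZ}, for $p=1$, that relaxation does not yield every quasiconvex-convex density. Non-local terms were used in \cite{MMOZ} to obtain a more general dependence on the disarrangements.

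We show that, on bounded sets, periodic media obey only the following conditions.

\begin{definition}\label{adm}
Let $\Lambda\geq1$. Two continuous functions $H\colon\Mat\times\Mat\to\R$ and $h\colon\R^d\times\Sph\to\R$ form a \emph{$\Lambda$-admissible pair} if
\begin{itemize}
\item[(E1)] $H$ is quasiconvex-convex, that is, with $Q\coloneqq(0,1)^N$,
\[
H(A,B)\leq\int_QH(A+\nabla\varphi,B+\eta)\de x
\]
for all $A,B$, all Lipschitz $\Z^N$-periodic $\varphi$, and all $\eta\in L^\infty(Q;\Mat)$ with zero mean;
\item[(E2)] there is a sublinear $\Psi\colon\Mat\to\R$, with $\Lambda^{-1}|M|\leq\Psi(M)\leq\Lambda|M|$, such that
\[
h(\lambda,\nu)=\Psi(\lambda\otimes\nu)\qquad\text{and}\qquad H(A+M,B)\leq H(A,B)+\Psi(M);
\]
\item[(E3)] $\Lambda^{-1}(1+|A|+|B|^p)\leq H(A,B)\leq\Lambda(1+|A|+|B|^p)$.
\end{itemize}
\end{definition}

Condition (E1) is the usual requirement for lower semicontinuity \cite{FKP}. The inequality in (E2) says that a strain can always be produced by many small jumps. It does not restrict $H$: by (E1) and (E3), $H$ is uniformly Lipschitz in $A$, so any large multiple of the norm can serve as $\Psi$. The strict positivity in (E3) is a normalization of the additive constant.

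\begin{theorem}\label{main}
Let $N,d\geq2$ and $p>1$.
\begin{itemize}
\item[(i)] If $W$ and $\psi$ satisfy Assumptions~\ref{ass}, then $(H_{\hom}+1,h_{\hom})$ is $\Lambda$-admissible for some $\Lambda$.
\item[(ii)] Given $\Lambda\geq1$ and $R>0$, there are a constant $\beta$ and a bulk density $W$, depending only on $N,d,p,\Lambda,R$, with the following property. For every $\Lambda$-admissible pair $(H,h)$ there is an interfacial density $\psi$ such that $W$ and $\psi$ satisfy Assumptions~\ref{ass} with constant $\beta$, and
\begin{equation}\label{exact}
H_{\hom}(A,B)=H(A,B)\quad\text{for }|A|,|B|\leq R,\qquad h_{\hom}=h.
\end{equation}
Moreover, for every $(g,G)\in SD_p(\Omega)$ with $|\nabla g|,|G|\leq R$ a.e.,
\begin{equation}\label{exactI}
I_{\hom}(g,G)=\int_\Omega H(\nabla g,G)\de x+\int_{\Omega\cap S_g}h([g],\nu_g)\de\cH .
\end{equation}
If only convex $H$ are considered, then $W(x,\cdot)$ can be taken convex.
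\end{itemize}
\end{theorem}

In the medium that we construct, $W$ has finitely many phases. The density $\psi$ is a fixed multiple of $|\lambda|$ outside countably many disjoint polytopes, and it is independent of $x$ in each of them. These polytopes do not depend on $(H,h)$. For the continuous densities of \cite{AMMZ} we obtain a closure theorem with fixed constants.

\begin{corollary}\label{cor}
In the situation of Theorem~\ref{main}(ii) there are continuous densities $W_k,\psi_k$, satisfying the hypotheses of Theorem~\ref{AMMZ} with the same constant $\beta$, whose homogenized densities converge to $H$ uniformly on $\{|A|,|B|\leq R\}$ and to $h$ uniformly on bounded sets.
\end{corollary}

For instance, $H(A,B)=|B|^p+\sqrt{1+|A-B|^2}$ is realized on bounded sets by a medium with convex local energies, although it is smooth and not homogeneous in the disarrangements. So is, by a non-convex medium, any maximum of finitely many functions $\phi_i(A)+V_i(B)$ which satisfies (E3), with $\phi_i$ quasiconvex and $V_i$ convex.

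Neither the restriction to bounded sets nor the assumption $N\geq2$ can be removed (Remark~\ref{sharp}). We do not know whether (ii) holds for $d=1$, nor whether the equalities \eqref{exact} can be achieved with continuous densities. As in \cite{AMMZ,CF}, the constituents are not required to be frame-indifferent.

The use of mechanisms to design a material comes from the work of Milton and Cherkaev \cite{MC} and of Camar-Eddine and Seppecher \cite{CS} on linear elasticity, and of Milton \cite{Mi} on bars and pivots. There the target is approximated, and the contrast is infinite or unbounded. Closure results at bounded contrast are known for scalar surface tensions, see \cite{BK}. To our knowledge, no realization theorem for general densities $H(A,B)$ was available, even in an approximate form.

Exactness at bounded contrast rests on three facts. First, an energy with linear growth enforces a constraint exactly once its coefficient exceeds a finite threshold. The unavoidable cost of sliding can be made a linear function of the motion, and can then be compensated. Second, the interfacial energy is unchanged when a mechanism is shrunk and its displacements are suitably amplified. Infinitely many copies of one mechanism can therefore be nested, and they store the dyadic increments of an arbitrary convex function. Third, every Lipschitz function is the minimum of a convex one over finitely many scalar variables confined to fixed Cantor sets. This last statement is in the spirit of Kolmogorov's superposition theorem \cite{Ko}, and it uses the flat maps on Cantor sets that go back to Whitney \cite{Wh}.

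Section~\ref{s2} fixes the notation. Section~\ref{s3} contains the assumptions and the proof of part~(i). The components of the medium are built in Section~\ref{s4} and assembled in Section~\ref{s5}. A rigidity estimate and the superposition formula are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{s2}

\subsection{Notation}
\begin{itemize}
\item $\Omega\subset\R^N$ is a bounded connected open set with Lipschitz boundary. A \emph{cell} is a cube $z+Q$ with $z\in\Z^N$. We write $Q_\nu$ for a unit cube centred at the origin with two faces orthogonal to $\nu$.
\item $e_1,e_2,\dots$ is the canonical basis, $\lfloor x\rfloor$ is the componentwise integer part, and $\R_+\coloneqq[0,\infty)$. \emph{Sublinear} means convex and positively one-homogeneous.
\item For $u\in SBV$ we have $Du=\nabla u\,\cL+D^su$, where $D^su$ has density $[u]\otimes\nu_u$ with respect to $\cH$ on $S_u$; see \cite{AFP}. For a Borel set $V$,
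\[
J(u;V)\coloneqq\int_{V\cap S_u}\psi(x,[u],\nu_u)\de\cH,\qquad E(u;V)\coloneqq\int_VW(x,\nabla u)\de x+J(u;V).
\]
\item $\|\cdot\|_{\partial V}$ is the norm of $L^1(\partial V;\cH)$, applied to the inner trace unless otherwise stated.
\item $C$ is a positive constant whose value may vary.
\end{itemize}

\subsection{Auxiliary results}
If $V$ is a bounded connected Lipschitz open set and $u_V$ is the mean of $u\in BV(V;\R^d)$, then \cite{AFP}
\begin{equation}\label{TP}
\|u-u_V\|_{L^1(V)}+\|u-u_V\|_{\partial V}\leq C|Du|(V).
\end{equation}
The trace inequality also shows that the traces of a fixed periodic $BV_{\rm loc}$ function on a subset of a hyperplane have $L^1$ norm at most $C$ times the number of cells whose closure meets that subset.

Alberti's theorem \cite{Al}, applied in each cell together with \eqref{TP}, gives the following statement.

\begin{theorem}\label{alberti}
If $f\in L^1_{\rm loc}(\R^N;\Mat)$ is $k\Z^N$-periodic, there is a $k\Z^N$-periodic $w\in SBV_{\rm loc}(\R^N;\R^d)$ with $\nabla w=f$ and $|Dw|([0,k)^N)\leq C(N,d)\|f\|_{L^1(kQ)}$.
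\end{theorem}

\begin{theorem}[Hoffman \cite{Ho}]\label{hoffman}
Let $\ell_i\colon\R^n\to\R^d$ be finitely many linear maps, and let $\cK_i\subset\R^d$ be polyhedral convex cones. There is $C$ such that the distance of any $x\in\R^n$ from $\bigcap_i\ell_i^{-1}(\cK_i)$ is at most $C\sum_i\dist(\ell_i(x),\cK_i)$.
\end{theorem}

\section{Standing assumptions and necessary conditions on the homogenized densities}\label{s3}

\begin{ass}\label{ass}
The functions $W\colon\R^N\times\Mat\to\R_+$ and $\psi\colon\R^N\times\R^d\times\Sph\to\R_+$ are Borel and $\Z^N$-periodic in $x$, and for some $\beta\geq1$
\begin{itemize}
\item[(1)] $|W(x,\xi)-W(x,\xi')|\leq\beta|\xi-\xi'|(1+|\xi|^{p-1}+|\xi'|^{p-1})$;
\item[(2)] $\beta^{-1}|\xi|^p-\beta\leq W(x,\xi)\leq\beta(1+|\xi|^p)$;
\item[(3)] $\beta^{-1}|\lambda|\leq\psi(x,\lambda,\nu)\leq\beta|\lambda|$;
\item[(4)] $\psi(x,\cdot,\nu)$ is sublinear and $\psi(x,-\lambda,-\nu)=\psi(x,\lambda,\nu)$.
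\end{itemize}
\end{ass}

By (4), $J(\cdot;V)$ is sublinear. Let $s_{\lambda,\nu}\coloneqq\lambda\chi_{\{x\cdot\nu>0\}}$. With all competitors in $SBV_{\rm loc}$, we define
\begin{align}
H_{\hom}(A,B)&\coloneqq\inf\Big\{k^{-N}E(u;[0,k)^N):\ k\in\N,\ u-Ax\text{ is $k\Z^N$-periodic},\notag\\
&\hspace{17em}k^{-N}\!\int_{kQ}\nabla u\de x=B\Big\},\label{Hhom}\\
h_{\hom}(\lambda,\nu)&\coloneqq\lim_{T\to\infty}T^{1-N}\inf\big\{J(u;TQ_\nu):\ \nabla u=0,\ u=s_{\lambda,\nu}\text{ on }\partial(TQ_\nu)\big\},\label{hhom}\\
\Psi_{\hom}(M)&\coloneqq\inf\big\{J(u;[0,1)^N):\ \nabla u=0,\ u-Mx\text{ is $\Z^N$-periodic}\big\}.\label{Phom}
\end{align}
The limit in \eqref{hhom} exists by Lemma~\ref{surf} below.

Adding the sawtooth $M(x-\lfloor x\rfloor)$, with $|M|\leq1$, to a competitor in \eqref{Hhom} changes $B$ into $B+M$ and leaves $A$ unchanged. By Assumptions~\ref{ass} and H\"older's inequality, the energy per unit volume grows by at most $C|M|$, as long as it stays in a bounded range. Thus $H_{\hom}$ is locally Lipschitz in $B$, and a small error in the mean gradient can be corrected at a small cost.

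In \cite{AMMZ} the bulk competitors have equal traces on opposite faces. This gives the same infimum: restrict a periodic competitor to a large cube, replace it by $Ax$ in a boundary layer of unit width, and correct the mean gradient by a sawtooth in the interior. The surface density is written here in the limit form of \cite[Proposition~3.5]{AMMZ}.

\begin{theorem}[{\cite[Theorem~1.1]{AMMZ}}]\label{AMMZ}
Let $W$ and $\psi$ be continuous and satisfy Assumptions~\ref{ass}. Suppose that $W(x,\xi)/(1+|\xi|^p)$ and $\psi(x,\lambda,\nu)/|\lambda|$ are continuous in $x$ uniformly with respect to all the variables. Then \eqref{rep} holds on $SD_p(\Omega)$.
\end{theorem}

We use this theorem only for the inequality $\leq$ in \eqref{exactI}. Identities like the next one are familiar for scalar interfacial energies \cite{CT}; we include a proof that covers discontinuous $\psi$.

\begin{lemma}\label{surf}
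Under Assumptions~\ref{ass}, $\Psi_{\hom}$ is sublinear, $\beta^{-1}|M|\leq\Psi_{\hom}(M)\leq\beta\sqrt N|M|$, and $h_{\hom}(\lambda,\nu)=\Psi_{\hom}(\lambda\otimes\nu)$.
\end{lemma}

\begin{proof}
Sublinearity is inherited from $J$. The bounds follow from $Du([0,1)^N)=M$ and from the competitor $M\lfloor x\rfloor$.

For large $T$ let $\Sigma_T\coloneqq\{x\in(T-1)Q_\nu:0<x\cdot\nu<\sqrt T\}$. Any translate of $\Sigma_T$ meets, and also contains, $T^{N-1/2}+O(T^{N-1})$ cells. Its lateral boundary has area $O(T^{N-3/2})$.

Let $U$ compete for $\Psi_{\hom}(\lambda\otimes\nu)$. Set $u\coloneqq U/\sqrt T$ in $\Sigma_T$ and $u\coloneqq s_{\lambda,\nu}$ elsewhere. The periodic function $U-(x\cdot\nu)\lambda$ has traces of norm $O(T^{N-1})$ on $\partial\Sigma_T$. Hence
\[
J(u;TQ_\nu)\leq T^{N-1}J(U;[0,1)^N)+O(T^{N-3/2}),
\]
so the upper limit in \eqref{hhom} is at most $\Psi_{\hom}(\lambda\otimes\nu)$.

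Conversely, let $u$ compete in \eqref{hhom}. Extend
\[
w\coloneqq u-s_{\lambda,\nu}+\big(1-x\cdot\nu/\sqrt T\big)\lambda\chi_{\Sigma_T}
\]
by zero outside $TQ_\nu$. Then $\nabla w=-T^{-1/2}\chi_{\Sigma_T}\lambda\otimes\nu$, and $D^sw$ differs from the restriction of $Du$ to $TQ_\nu$ by a measure of mass $O(T^{N-3/2})$. The function $U(x)\coloneqq(x\cdot\nu)\lambda+T^{1-N}\sum_{z\in\Z^N}w(x+z)$ therefore satisfies
\[
\|\nabla U\|_\infty=O(T^{-1/2}),\qquad J(U;[0,1)^N)\leq T^{1-N}J(u;TQ_\nu)+O(T^{-1/2}),
\]
uniformly in $u$. Removing $\nabla U$ by Theorem~\ref{alberti} shows that the lower limit in \eqref{hhom} is at least $\Psi_{\hom}(\lambda\otimes\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
The competitor $Bx+(A-B)\lfloor x\rfloor$ gives the upper bound in (E3). The lower bound for $H_{\hom}+1$ follows from Jensen's inequality, which yields
\[
H_{\hom}(A,B)\geq(\beta^{-1}|B|^p-\beta)^++\beta^{-1}|A-B|.
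\]
Adding competitors of \eqref{Hhom} and \eqref{Phom} gives
\begin{equation}\label{compat}
H_{\hom}(A+M,B)\leq H_{\hom}(A,B)+\Psi_{\hom}(M).
\end{equation}
With Lemma~\ref{surf}, this proves (E2) and the continuity of both densities.

By continuity, it suffices to check (E1) when $\nabla\varphi$ and $\eta$ are constant on each simplex $\Delta$ of a triangulation of $Q$. Let $\varphi_\Delta$ be the periodic part of an almost optimal competitor for $H_{\hom}(A+\nabla\varphi|_\Delta,B+\eta|_\Delta)$. Set $u(x)\coloneqq Ax+k\varphi(x/k)+\varphi_\Delta(x)$ on $k\Delta$, and extend $u-Ax$ periodically. The jumps on the sets $\partial(k\Delta)$ cost $O(k^{N-1})$. As $k\to\infty$, the mean gradient of $u$ tends to $B$, and its energy per unit volume tends to the average of those of the chosen competitors, with weights $\cL(\Delta)$. This proves (E1).
\end{proof}

\begin{remark}\label{sharp}
One cannot take $R=\infty$ in Theorem~\ref{main}. Given a competitor $u$ in \eqref{Hhom}, remove $\nabla u$ by Theorem~\ref{alberti} and average the result over its $k^N$ integer translates. Since $p>1$,
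\[
k^N\Psi_{\hom}(A)\leq J(u;[0,k)^N)+C\|\nabla u\|_{L^1(kQ)}\leq E(u;[0,k)^N)+Ck^N.
\]
Together with \eqref{compat}, this shows that $H_{\hom}(\cdot,0)-\Psi_{\hom}$ is bounded. The convex function $2(1+|A|)-\sqrt{1+|A|}+|B|^p$ satisfies (E1) and (E3), but at $B=0$ it is not within a bounded distance of any homogeneous function.

If $N=1$, the gradient and the jumps in \eqref{Hhom} can be chosen independently. Then $H_{\hom}$ is always a function of $B$ plus a function of $A-B$.
\end{remark}

\section{The components of the medium}\label{s4}

From now on $N,d\geq2$. A \emph{perforated cube} is an open cube minus finitely many pairwise disjoint, closed, $N$-dimensional convex polytopes contained in it. A \emph{step function} on a polyhedral boundary is an $\R^d$-valued function which is constant on each member of a finite partition into convex $(N-1)$-dimensional polytopes.

We call $\psi$ a \emph{$\beta$-density} if $\psi(x,\lambda,\nu)=\Psi_x(\lambda\otimes\nu)$, where
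\begin{itemize}
\item each $\Psi_x$ is sublinear and $\beta^{-1}|M|\leq\Psi_x(M)\leq\beta|M|$;
\item $\Psi_x$ is independent of $x$ in each of at most countably many disjoint open convex polytopes, the \emph{weak zones};
\item $\Psi_x(M)=\beta|M|$ outside the weak zones.
\end{itemize}
We work with the energy
\[
F_\beta(u;V)\coloneqq\beta\int_V\dist(\nabla u,\cW(x))\de x+J(u;V),
\]
where $\cW(x)=\{0\}$ except in the inclusions of Section~\ref{sspring}. The test functions exhibited below jump only in the weak zones, up to $\cH$-null sets. We may therefore increase $\beta$, in $F_\beta$ and outside the weak zones, without changing their surface energy and without losing any lower bound.

All the weak zones are filled in the same way. Let $\cK\subset\R^d$ be a closed convex cone, let $\nu\in\Sph$, and let $f\in\R^d$ satisfy $f\cdot\lambda\geq\delta|\lambda|$ on $\cK$, with $\delta>0$. For $L\geq|f|+\delta$, set
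\begin{equation}\label{weak}
\Psi_{f,\cK,\nu}(M)\coloneqq f\cdot M\nu+L\dist(M,\cK\otimes\nu).
\end{equation}
This function is sublinear. Comparing $M$ with its projection onto $\cK\otimes\nu$ gives
\[
\delta|M|\leq\Psi_{f,\cK,\nu}(M)\leq2L|M|.
\]
Moreover $\Psi_{f,\cK,\nu}(\lambda\otimes\nu)=f\cdot\lambda+L\dist(\lambda,\cK)$.

\subsection{Finitely many modes with prescribed costs}

\begin{proposition}\label{finite}
Let $D$ be a perforated cube, let $\theta$ be a linear map from $\R^m$ to the step functions on $\partial D$, and let $\Lambda\geq1$. There is $\beta$ such that, for every $\kappa\in[\Lambda^{-1},\Lambda]^m$, there is a $\beta$-density on $D$, with weak zones independent of $\kappa$, for which the following hold.
\begin{itemize}
\item[(a)] For every $t\in\R^m_+$ there is $U\in SBV(D;\R^d)$ with $\nabla U=0$, trace $\theta(t)$, and $J(U;D)=\kappa\cdot t$.
\item[(b)] For every $u\in SBV(D;\R^d)$ there are $o\in\R^d$ and $t\in\R^m_+$ with
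\[
F_\beta(u;D)\geq\kappa\cdot t+\Lambda\|u-o-\theta(t)\|_{\partial D}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
We partition $D$, up to a null set, into finitely many open convex polytopes, called blocks, and attach a linear map $U_P\colon\R^m\to\R^d$ to each block $P$. An \emph{interface} is an $(N-1)$-dimensional intersection $\sigma=\overline P\cap\overline{P'}$, with a chosen unit normal $\nu_\sigma$ pointing from $P$ to $P'$. For any family $(u_P)$ we write $u_\sigma\coloneqq u_{P'}-u_P$. Consider the polyhedral cones $\cK_\sigma\coloneqq U_\sigma(\R^m_+)$. In Steps~1--3 we arrange that
\begin{itemize}
\item[(B1)] the function equal to $U_P(t)$ on each $P$ has trace $\theta(t)$;
\item[(B2)] no $\cK_\sigma$ contains a line;
\item[(B3)] there are interfaces $\sigma_1,\dots,\sigma_m$ with $U_{\sigma_r}(t)=t_re_1$;
\item[(B4)] if $u_\sigma\in\cK_\sigma$ for all $\sigma$, there are $o\in\R^d$ and $t\in\R^m_+$ with $u_P=o+U_P(t)$ for all $P$.
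\end{itemize}
Put $\mu(t)\coloneqq t_1+\dots+t_m$. Inequalities between linear forms are meant on $\R^m_+$.

\emph{Step 1: connecting the boundary to a cube.}
Let $\Gamma_1,\dots,\Gamma_{l_*}$ be a partition of $\partial D$ into convex polytopes such that $\theta(t)$ has a constant value $\theta_l(t)$ on each $\Gamma_l$. Fix a small closed coordinate cube $\Pi\subset D$, and call its face with outer normal $e_2$ the top face. On each $\Gamma_l$ erect a pyramid $P_l\subset D$. We take these so flat that their closures miss $\Pi$ and meet one another only on $\partial D$, and that $D'\coloneqq D\setminus(\Pi\cup\bigcup_l\overline{P_l})$ is connected.

There are pairwise disjoint polygonal arcs $\gamma_1,\dots,\gamma_{2l_*}$, lying in $D'$ except for their endpoints, such that $\gamma_{2l-1}$ and $\gamma_{2l}$ join a lateral facet of $P_l$ to the top face. Indeed, draw them one at a time. When a new arc is about to meet an earlier one, let it run alongside the latter up to the top face. This works in the plane too, since the order of the endpoints is not prescribed.

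Cut $D'$ into blocks by the hyperplanes of its facets and by a fine grid. After a small perturbation, the arcs meet boundaries of blocks only transversally, at relative interior points of facets. If the grid is fine enough, no block meets two arcs. Let the \emph{region} $X_n$ consist of the blocks met by $\gamma_n$. Add the remaining blocks of $D'$, one at a time, to a region with which they share an interface. Each region is then connected through interfaces, and it borders on an $(N-1)$-dimensional part of the top face. Both $X_{2l-1}$ and $X_{2l}$ share an interface with $P_l$.

With $z_n\coloneqq e_1+ne_2$, set $U_{P_l}\coloneqq\theta_l$, and on all the blocks of $X_n$ use the map
\[
U_{X_n}\coloneqq\theta_l+L_1\mu z_n,\qquad n\in\{2l-1,2l\}.
\]
Consider the basis of $\R^d$ given by $\xi_1\coloneqq e_1$ and $\xi_k\coloneqq e_1+e_k$ for $2\leq k\leq d$. For large $L_1$ we have
\begin{equation}\label{positive}
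e_2\cdot U_{X_n}\geq\mu,\qquad\xi_k\cdot U_{X_n}\geq0 .
\end{equation}
The vectors $z_n$ are distinct and non-zero. Hence, for large $L_1$, every interface between two different regions, or between a region and a pyramid, satisfies $z\cdot U_\sigma\geq\mu$ for some vector $z$. This gives (B2) for these interfaces. Inside a region, $\cK_\sigma=\{0\}$. Property (B1) is clear.

\emph{Step 2: the blocks in $\Pi$.}
Cut $\Pi$ perpendicularly to $e_1$ into equal columns $i=0,\dots,i_*$, with $i_*$ even. If $i_*$ is large, each region borders on the top of as many odd columns as we wish. We can therefore assign linear forms $a_i\geq0$ to the columns, using different columns for different purposes, as follows:
\begin{itemize}
\item $a_1=a_{i_*-1}=\mu$;
\item for each $n$ and $k$, an odd column whose top borders on $X_n$ carries $\xi_k\cdot U_{X_n}$;
\item for each $r\leq m$, an odd column carries $t_r$;
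\item all the other columns, in particular the even ones, carry $0$.
\end{itemize}
Each form $\tau_i\coloneqq a_i-a_{i-1}$, $1\leq i\leq i_*$, has one sign. Let $\cT\coloneqq\tau(\R^m)\subset\R^{i_*}$. Since $\tau_1=-\tau_{i_*}=\mu$, the vector $c^*\coloneqq(1,0,\dots,0,1)$ lies in $\cT^\perp$. Let $b^0=b^1=0$, let $b^2,\dots,b^{j_*}$ be a basis of $\cT^\perp$, and put $c^j\coloneqq b^j-jL_2c^*$ with $L_2>0$. Then $c^0=0$ and the $c^j$ span $\cT^\perp$.

Cut $\Pi$ perpendicularly to $e_2$ into rows $j=0,\dots,j_*$, with row $0$ on top. To the block in column $i$ and row $j$ assign
\[
U_{ij}\coloneqq\sum_{s=1}^i\tau_s\,(e_1+c^j_se_2).
\]
Thus $U_{i0}=a_ie_1$ and $U_{0j}=U_{i_*j}=0$. For $0<i<i_*$ and large $L_2$,
\[
U_{ij}-U_{i,j-1}=\Big(-L_2\mu+\sum_{s=1}^i(b^j_s-b^{j-1}_s)\tau_s\Big)e_2
\]
is a non-positive multiple of $e_2$. Also $U_{ij}-U_{i-1,j}=\tau_i(e_1+c^j_ie_2)$. So every cone inside $\Pi$ is a ray or $\{0\}$. Furthermore $e_2\cdot U_{ij}\leq0$, and \eqref{positive} gives (B2) for the interfaces on $\partial\Pi$. For (B3), take the left interface of the top block in the column carrying $t_r$.

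\emph{Step 3: proof of \textup{(B4)}.}
Let $u_\sigma\in\cK_\sigma$ for all $\sigma$. Then $u$ is constant on each region and on each of the two outer columns. Subtracting a constant $o$, we assume that it vanishes on column $0$.

We have $u_{ij}-u_{i-1,j}=\hat\tau_{ij}(e_1+c^j_ie_2)$ for some numbers $\hat\tau_{ij}$. Differences within a column are parallel to $e_2$, so $\hat\tau_{ij}=\hat\tau_i$ does not depend on $j$. The second component of $u_{i_*j}$ is $c^j\cdot\hat\tau$, and it equals that of $u_{i_*0}$, which is zero. Hence $\hat\tau\in\cT$, that is, $\hat\tau=\tau(t)$ for some $t\in\R^m$, and $u_{ij}=U_{ij}(t)$. By (B3), $t\in\R^m_+$.

If column $i$ carries $\xi_k\cdot U_{X_n}$, then $\xi_k\cdot(U_{X_n}-U_{i0})=0$, so the corresponding cone is orthogonal to $\xi_k$. Therefore $\xi_k\cdot(u_{X_n}-U_{X_n}(t))=0$ for all $k$, and $u_{X_n}=U_{X_n}(t)$. Finally, $u_{P_l}-U_{P_l}(t)$ lies in $\R z_{2l-1}\cap\R z_{2l}=\{0\}$.

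\emph{Step 4: the density.}
Write $|\sigma|\coloneqq\cH(\sigma)$. By (B2) there are vectors $f^0_\sigma$ with $f^0_\sigma\cdot\lambda\geq|\lambda|$ on $\cK_\sigma$. Define $\kappa^0\in\R^m$ by $\kappa^0\cdot t=\sum_\sigma|\sigma|f^0_\sigma\cdot U_\sigma(t)$, and fix $\delta>0$ with $\delta\kappa^0_r\leq\Lambda^{-1}$ for all $r$. Set
\[
f_{\sigma_r}\coloneqq\delta f^0_{\sigma_r}+|\sigma_r|^{-1}(\kappa_r-\delta\kappa^0_r)e_1,
\]
and $f_\sigma\coloneqq\delta f^0_\sigma$ for the other interfaces. Then $|f_\sigma|\leq C$ uniformly in $\kappa$, we have $f_\sigma\cdot\lambda\geq\delta|\lambda|$ on $\cK_\sigma$, and
\begin{equation}\label{cost}
\sum_\sigma|\sigma|f_\sigma\cdot U_\sigma(t)=\kappa\cdot t .
\end{equation}

Let the weak zone $O_\sigma$ be the open bipyramid over $\sigma$ with apexes on the normal through the barycentre of $\sigma$. If their heights are small, the bipyramids are disjoint and their closures overlap only in $\cH$-null sets. Moreover, each core $P^\circ\coloneqq P\setminus\bigcup_\sigma\overline{O_\sigma}$ is star-shaped with respect to a ball, hence Lipschitz. In $O_\sigma$ we use $\Psi_\sigma\coloneqq\Psi_{f_\sigma,\cK_\sigma,\nu_\sigma}$, and we take $\beta\geq\max\{2L,1/\delta\}$. Assertion (a) follows from (B1) and \eqref{cost}.

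\emph{Step 5: proof of \textup{(b)}.}
Let $u_P$ be the mean of $u$ on $P^\circ$, and put
\[
\eta\coloneqq\sum_P|Du|(P^\circ),\qquad\eta'\coloneqq\sum_\sigma|\sigma|\dist(u_\sigma,\cK_\sigma).
\]
The constants $C$ below do not depend on $\kappa,L,\beta$. By the Gauss--Green formula and \eqref{TP} on the cores,
\[
\big|Du(\overline{O_\sigma}\cap D)-|\sigma|\,u_\sigma\otimes\nu_\sigma\big|\leq C\eta .
\]
Since $\Psi_\sigma\leq\beta|\cdot|$, Jensen's inequality gives $F_\beta(u;\overline{O_\sigma}\cap D)\geq\Psi_\sigma(Du(\overline{O_\sigma}\cap D))$. Adding the cores, we get
\[
F_\beta(u;D)\geq\sum_\sigma|\sigma|f_\sigma\cdot u_\sigma+L\eta'+(\beta-CL)\eta .
\]
By Theorem~\ref{hoffman} and (B4), there are $o\in\R^d$ and $t\in\R^m_+$ with $|u_P-o-U_P(t)|\leq C\eta'$ for all $P$. Using \eqref{cost}, (B1), and \eqref{TP}, we conclude that
\[
F_\beta(u;D)\geq\kappa\cdot t+(L-C)\eta'+(\beta-CL)\eta,\qquad\|u-o-\theta(t)\|_{\partial D}\leq C(\eta+\eta').
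\]
It remains to choose first $L$ and then $\beta$ large enough.
\end{proof}

\subsection{An arbitrary convex response}

The constant in Proposition~\ref{finite} depends on the number of modes. To reach a general convex function with a finite constant, we nest rescaled copies of one fixed geometry.

\begin{proposition}\label{convex}
Let $D$ be a perforated cube, let $n\geq2$, let $\theta$ be a linear map from $\R^n$ to the step functions on $\partial D$, and let $\Lambda\geq1$. There is $\beta$ such that, for every sublinear $\Phi\colon\R^n\to\R$ with $\Lambda^{-1}|q|\leq\Phi(q)\leq\Lambda|q|$, there is a $\beta$-density on $D$, with weak zones independent of $\Phi$, for which the following hold.
\begin{itemize}
\item[(a)] For every $q\in\R^n$ there is $U\in SBV(D;\R^d)$ with $\nabla U=0$, trace $\theta(q)$, and $J(U;D)=\Phi(q)$.
\item[(b)] For every $u\in SBV(D;\R^d)$ there are $o\in\R^d$ and $q\in\R^n$ with
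\[
F_\beta(u;D)\geq\Phi(q)+\Lambda\|u-o-\theta(q)\|_{\partial D}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: dyadic decomposition of $\Phi$.}
Write $q=(q_0,q')\in\R\times\R^{n-1}$, and let $\cC$ be the cone generated by the vectors $(1,\omega)$ with $\omega\in\{0,1\}^{n-1}$. Consider the tree whose root $\varnothing$ has $2n$ children and whose other vertices have $2^{n-1}$ children each. We write $w\succ v$ if $w$ is a child of $v$.

To the children $w$ of the root assign linear isomorphisms $T_w$ that map $\cC$ onto the cones over the $2n$ faces of $[-1,1]^n$. To the children of any other vertex assign the maps
\[
T_w(q_0,q')\coloneqq\big(q_0,\tfrac12(q_0\omega+q')\big),\qquad\omega\in\{0,1\}^{n-1}.
\]
With $\cC_\varnothing\coloneqq\R^n$ and $\cC_v\coloneqq\cC$ otherwise, we have $\cC_v=\bigcup_{w\succ v}T_w\cC$.

Choose $c,C_1>0$, depending only on $n$ and $\Lambda$, such that for $w\succ\varnothing$ the function $y\mapsto\Phi(T_w(1,y))$ on $[0,1]^{n-1}$ is $C_1$-Lipschitz and has values in $[2c,C_1]$. Starting from $\Phi_\varnothing\coloneqq\Phi$, define for $w\succ v$ the number
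\[
\kappa_w\coloneqq\min_{y\in[0,1]^{n-1}}\Phi_v(T_w(1,y))-c,
\]
and define $\Phi_w\colon\cC\to\R$ by
\begin{equation}\label{recursion}
\Phi_v(T_wq)=\kappa_wq_0+\Phi_w(q/2).
\end{equation}
Every $\Phi_w$ is sublinear, and $\Phi_w(1,y)=2\Phi_v(T_w(1,y))-2\kappa_w$. By induction, $\Phi_w(1,\cdot)$ has minimum $2c$ and is $2C_1$-Lipschitz: below the first generation, the factor $2$ is balanced by the factor $\frac12$ in $T_w$. Hence there is $\Lambda'\geq\Lambda$, depending only on $n$ and $\Lambda$, such that all $\kappa_w$ lie in $[1/\Lambda',\Lambda']$ and all $\Phi_v$ are $\Lambda'$-Lipschitz on $\cC_v$.

\emph{Step 2: the geometry.}
Put $Q_\varnothing\coloneqq D$, and choose open coordinate cubes $Q_w$, $w\succ\varnothing$, with disjoint closures contained in $D$. Fix also $2^{n-1}$ open coordinate cubes with disjoint closures contained in $Q$. For $v\neq\varnothing$, let $\Theta_v$ be the homothety of ratio $\rho_v$ that maps $Q$ onto $Q_v$, and let $Q_w$, $w\succ v$, be the images of the fixed cubes under $\Theta_v$. The perforated cubes $D_v\coloneqq Q_v\setminus\bigcup_{w\succ v}\overline{Q_w}$ are pairwise disjoint.

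Fix a linear map $\vartheta$ from $\R^n$ to the step functions on $\partial Q$ such that $\vartheta(q)$ is non-constant for $q\neq0$. Set $\theta_\varnothing\coloneqq\theta$, and $\theta_v(q)\coloneqq\rho_v^{1-N}\vartheta(q)\circ\Theta_v^{-1}$ otherwise. After multiplying $\vartheta$ by a constant, we have
\begin{equation}\label{read}
|q|\leq\|o+\theta_v(q)\|_{\partial Q_v}\qquad\text{for all }o\in\R^d,\ q\in\R^n,\ v\neq\varnothing .
\end{equation}

In $D_v$ apply Proposition~\ref{finite} with the constant $\Lambda'$, the variables $t_{w,\omega}$ for $w\succ v$ and $\omega\in\{0,1\}^{n-1}$, and the costs $\kappa_{w,\omega}\coloneqq\kappa_w$. In terms of $q^w\coloneqq\sum_\omega t_{w,\omega}(1,\omega)$, the boundary data are
\[
\theta_v\Big(\sum_{w\succ v}T_wq^w\Big)\text{ on }\partial Q_v,\qquad\theta_w(q^w/2)\text{ on }\partial Q_w .
\]
For $t\geq0$ the vectors $q^w$ range independently over $\cC$, and the total cost is $\sum_w\kappa_wq^w_0$.

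The change of variables $u\mapsto\rho_v^{N-1}u\circ\Theta_v$ preserves $F_\beta$ and the boundary norms. It reduces all $v\neq\varnothing$ to one domain with one family of boundary data; only the costs vary. Therefore a single $\beta\geq\Lambda'$, independent of $\Phi$, serves for all $v$. Setting $\psi\coloneqq\beta|\lambda|$ outside $\bigcup_vD_v$, we obtain a $\beta$-density on $D$.

\emph{Step 3: proof of \textup{(a)}.}
Let $v_0\coloneqq\varnothing$ and $r^0\coloneqq q$. Given $v_k$ and $r^k\in\cC_{v_k}$, choose $v_{k+1}\succ v_k$ and $r^{k+1}\in\cC$ with $r^k=T_{v_{k+1}}(2r^{k+1})$. Then $|r^k|\leq C2^{-k}|q|$.

Let $U^k$ be the function on $D_{v_k}$ given by Proposition~\ref{finite}(a) for $q^{v_{k+1}}=2r^{k+1}$ and $q^w=0$ for the other children, extended by zero. By \eqref{recursion},
\[
J(U^k;D_{v_k})=\Phi_{v_k}(r^k)-\Phi_{v_{k+1}}(r^{k+1}).
\]
This quantity and the norm of the trace of $U^k$ are at most $C2^{-k}|q|$. So $U\coloneqq\sum_kU^k$ converges in $BV$ norm, $U\in SBV$, and $\nabla U=0$. The traces of $U$ from the two sides agree on every $\partial Q_w$, and its trace on $\partial D$ is $\theta(q)$. Summing over $k$ gives $J(U;D)=\Phi(q)$.

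\emph{Step 4: proof of \textup{(b)}.}
Proposition~\ref{finite}(b) in $D_v$ provides $o_v\in\R^d$ and vectors $q^w\in\cC$ for $w\succ v$. Put $r^v\coloneqq\sum_{w\succ v}T_wq^w\in\cC_v$ and
\[
\eta_v^-\coloneqq\|u-o_v-\theta_v(r^v)\|_{\partial Q_v},\qquad\eta_w^+\coloneqq\|u-o_v-\theta_w(q^w/2)\|_{\partial Q_w},
\]
with both traces taken from $D_v$. Then
\begin{equation}\label{local}
F_\beta(u;D_v)\geq\Lambda'\eta_v^-+\sum_{w\succ v}\big(\kappa_wq_0^w+\Lambda'\eta_w^+\big).
\end{equation}
By \eqref{read}, $|r^w-q^w/2|\leq\eta_w^-+\eta_w^++|Du|(\partial Q_w)$. Sublinearity and \eqref{recursion} thus give
\[
\Phi_v(r^v)\leq\sum_{w\succ v}\Big(\kappa_wq^w_0+\Phi_w(r^w)+\Lambda'\big(\eta_w^-+\eta_w^++|Du|(\partial Q_w)\big)\Big).
\]
For $m_v\coloneqq\Phi_v(r^v)+\Lambda'\eta_v^-$, we deduce from \eqref{local} that
\[
m_v\leq F_\beta(u;D_v)+\sum_{w\succ v}\big(F_\beta(u;\partial Q_w)+m_w\big).
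\]
Iterating, $m_\varnothing\leq F_\beta(u;D)+\sum_{|v|=k}m_v$, where $|v|$ is the generation of $v$.

Since $|r^v|\leq C\sum_wq^w_0$, inequality \eqref{local} also shows that $m_v\leq CF_\beta(u;D_v)$. The $D_v$ are disjoint and $F_\beta(u;D)$ is finite, so $\sum_{|v|=k}m_v\to0$. Therefore $m_\varnothing\leq F_\beta(u;D)$, which is (b) with $q=r^\varnothing$.
\end{proof}

\subsection{Elastic inclusions}\label{sspring}

The last component confines one scalar variable to a compact set and converts it into elastic strain. Let $K\subset\R_+$ be compact and non-empty, and let
\begin{equation}\label{ranktwo}
\sE=\pm e_a\otimes e_j\pm e_{a'}\otimes e_{j'},\qquad a\neq a',\ j\neq j'.
\end{equation}
Let $Z'$ be an open coordinate cube of side $\rho$. On each face $\Gamma$ erect, outside $Z'$, the open right pyramid $O_\Gamma$ of height $\rho/4$. Let $Z$ be the interior of $\overline{Z'}\cup\bigcup_\Gamma\overline{O_\Gamma}$, which is a convex polytope. Set
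\[
\cW(x)\coloneqq\rho^{-N}K\sE\quad\text{in }Z',\qquad\cW(x)\coloneqq\{0\}\quad\text{in }Z\setminus Z'.
\]

\begin{lemma}\label{spring}
There is a step function $\zeta$ on $\partial Z$ such that, for all $\delta\in(0,1]$ and $\Lambda\geq1$, there are $\beta$ and a $\beta$-density on $Z$ with the following properties.
\begin{itemize}
\item[(a)] For every $\alpha\in K$ there are $u_k\in SBV(Z;\R^d)$ with trace $\alpha\zeta$ such that $\nabla u_k\to\rho^{-N}\alpha\sE\chi_{Z'}$ boundedly a.e.\ and $J(u_k;Z)\to\delta\alpha$.
\item[(b)] For all $u\in SBV(Z;\R^d)$, $o\in\R^d$, and $\alpha\in\R$ there is $\hat\alpha\in K$ with
\[
F_\beta(u;Z)+\beta\|u-o-\alpha\zeta\|_{\partial Z}\geq\delta\alpha+\Lambda|\alpha-\hat\alpha|+\Lambda\Big|\int_Z\nabla u\de x-\hat\alpha\sE\Big|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
By the scaling used above and an orthogonal change of coordinates in the domain and in the target, we may assume that $Z'=Q$ and $\sE x=x_1e_1+x_2e_2$.

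Let $\nu_\Gamma$ be the outer normal of a face $\Gamma$ and $x_\Gamma$ its centre. Put $\zeta_\Gamma\coloneqq e_j$ if $\Gamma\subset\{x_j=1\}$ with $j\in\{1,2\}$, and $\zeta_\Gamma\coloneqq0$ otherwise. Let $\zeta\coloneqq\zeta_\Gamma$ on $\partial Z\cap\partial O_\Gamma$. Let $\cK_\Gamma$ be the cone generated by the vectors $-e_j$, where $j\in\{1,2\}$ and $x_j$ is non-constant on $\Gamma$. Then $\zeta_\Gamma-\sE x\in\cK_\Gamma$ for $x\in\Gamma$. The vector $f\coloneqq-\frac{\delta}{2N-2}(e_1+e_2)$ satisfies $f\cdot\lambda\geq\frac\delta{2N-2}|\lambda|$ on each $\cK_\Gamma$, and
\begin{equation}\label{fric}
\sum_\Gamma f\cdot(\zeta_\Gamma-\sE x_\Gamma)=\delta .
\end{equation}
The weak zones are the $O_\Gamma$, with $\Psi_\Gamma\coloneqq\Psi_{f,\cK_\Gamma,\nu_\Gamma}$.

For (a), let $u_k\coloneqq\alpha\sE x$ in $Q$ and in the right pyramids of height $1/k$ over its faces, and let $u_k\coloneqq\alpha\zeta_\Gamma$ in the rest of $O_\Gamma$. By the continuity of $\Psi_\Gamma$ and \eqref{fric}, $J(u_k;Z)\to\delta\alpha$.

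For (b), let
\[
\eta\coloneqq\int_Q\dist(\nabla u,K\sE)\de x+|D^su|(Q)+\|u-o-\alpha\zeta\|_{\partial Z}.
\]
Lemma~\ref{rigid} gives $\hat o\in\R^d$ and $\hat\alpha\in K$ with $\|u-\hat o-\hat\alpha\sE x\|_{\partial Q}\leq C\eta$. Set $\lambda_\Gamma\coloneqq o-\hat o+\alpha\zeta_\Gamma-\hat\alpha\sE x_\Gamma$. By the Gauss--Green formula, with the faces taken relatively open,
\[
\Big|\int_Q\nabla u\de x-\hat\alpha\sE\Big|\leq C\eta,\qquad|Du(O_\Gamma\cup\Gamma)-\lambda_\Gamma\otimes\nu_\Gamma|\leq C\eta .
\]
Let $\eta'\coloneqq\sum_\Gamma\dist(\lambda_\Gamma,\cK_\Gamma)$. The face $\{x_1=0\}$ controls all the components of $o-\hat o$ except the second, and the face $\{x_2=0\}$ controls the second. The face $\{x_1=1\}$ then controls $\alpha-\hat\alpha$. Thus $|o-\hat o|+|\alpha-\hat\alpha|\leq C\eta'$, and \eqref{fric} yields $\sum_\Gamma f\cdot\lambda_\Gamma\geq\delta\alpha-C\eta'$.

For $\beta\geq4L$, Jensen's inequality on each $O_\Gamma\cup\Gamma$ now shows that the left-hand side in (b) is at least
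\[
\delta\alpha+(L-C)\eta'+(\beta-CL)\eta+\frac\beta2\int_{Z\setminus Q}|\nabla u|\de x .
\]
We conclude by choosing first $L$ and then $\beta$ large.
\end{proof}

\section{Proof of Theorem~\ref{main}(ii)}\label{s5}

Fix a $\Lambda$-admissible pair $(H,h)$, with $\Psi$ as in (E2). All the constants in the construction depend only on $N,d,p,\Lambda,R$.

\subsection{The unit cell}

For $Y=(Y_\omega)_{\omega\in\{0,1\}^N}$ with $Y_\omega\in\R^d$, let $\widehat Y$ be the piecewise affine interpolation of $Y$ on the triangulation of $Q$ by the simplices $\{x_{i_1}<\dots<x_{i_N}\}$. This triangulation extends periodically to one of $\R^N$. Let $\overline Y$ be the step function on $\partial Q$ which equals $Y_\omega$ where $\omega$ is the nearest vertex. Put $\cY\coloneqq\{Y:Y_0=0\}$ and $Y^A_\omega\coloneqq A\omega$. The functions
\[
H^\sharp(Y,B)\coloneqq\int_QH(\nabla\widehat Y,B)\de x,\qquad\Psi^\sharp(Y)\coloneqq\int_Q\Psi(\nabla\widehat Y)\de x
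\]
do not change when a constant is added to all the $Y_\omega$. On $\cY$, the function $\Psi^\sharp$ is sublinear and comparable to $|Y|$. By (E2), (E3), and convexity in $B$, the function $H^\sharp$ is Lipschitz on bounded sets, uniformly over all $\Lambda$-admissible pairs.

\subsubsection*{The internal variables}
Let $n$ be the dimension of $\cY\times\Mat$. We introduce pairs $(K_l,\sE_l)$, $l=0,\dots,m$, as follows.
\begin{itemize}
\item $K_0\coloneqq\{1\}$, and $K_1,\dots,K_{24n}$ are the sets of Lemma~\ref{super}. For these indices, $\sE_l\coloneqq e_1\otimes e_1+e_2\otimes e_2$.
\item For $l>24n$, $K_l\coloneqq[0,R_1]$ and $\sE_l$ runs through all the matrices \eqref{ranktwo}.
\end{itemize}
Set $K\coloneqq\prod_lK_l$, $\sB(\alpha)\coloneqq\sum_l\alpha_l\sE_l$, and $\gamma(\alpha)\coloneqq(\alpha_1,\dots,\alpha_{24n})$. Every matrix is a non-negative combination of the matrices \eqref{ranktwo}. So we can fix $R_1$ such that, as $\alpha$ ranges over $K$, the pair $(\gamma(\alpha),\sB(\alpha))$ takes every value in $K_1\times\dots\times K_{24n}\times\{|B|\leq R\}$.

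Choose a closed cube $X_1\times X_2\subset\cY\times\Mat$ containing $(Y^A,\sB(\alpha))$ for all $|A|\leq R$ and $\alpha\in K$. Let $\widetilde H$ be the convex function that Lemma~\ref{super} associates with the restriction of $H^\sharp$ to this cube. On $\cD\coloneqq X_1\times\operatorname{conv}K$ define
\[
f(Y,\alpha)\coloneqq\widetilde H(Y,\sB(\alpha),\gamma(\alpha)).
\]
Then $f$ is convex and $C$-Lipschitz, $\Lambda^{-1}\leq f\leq C$, and
\begin{itemize}
\item[(F1)] $f(Y,\alpha)\geq H^\sharp(Y,\sB(\alpha))$ on $X_1\times K$;
\item[(F2)] if $|A|,|B|\leq R$, there is $\alpha\in K$ with $\sB(\alpha)=B$ and $f(Y^A,\alpha)=H(A,B)$.
\end{itemize}
For convex $H$ we omit the indices $1,\dots,24n$ and take $f(Y,\alpha)\coloneqq H^\sharp(Y,\sB(\alpha))$. This function has the same properties, and all the remaining $K_l$ are convex.

On $\cY\times\R^{m+1}$ define
\[
\Phi_0(Y,\alpha)\coloneqq\inf\big\{sf(Y',\alpha')+\Psi^\sharp(Y-sY')+L_0|\alpha-s\alpha'|:\ s\geq0,\ (Y',\alpha')\in\cD\big\}.
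\]
As an infimal convolution of sublinear functions, $\Phi_0$ is sublinear. Since $\cD$ is bounded and $f\geq\Lambda^{-1}$, it is comparable to $|(Y,\alpha)|$. The choices $s=1$ and $s=0$ give
\begin{equation}\label{Phiup}
\Phi_0\leq f\text{ on }\cD,\qquad\Phi_0(Y,0)\leq\Psi^\sharp(Y).
\end{equation}

Now let $\alpha\in K$ and $\eta\coloneqq|\alpha-s\alpha'|$. Since $\alpha_0=\alpha'_0=1$, we have $|1-s|\leq\eta$ and $|\alpha-\alpha'|\leq C\eta$. The expression in the infimum is therefore at least
\[
f(Y',\alpha)+\Psi^\sharp(Y-Y')+(L_0-C)\eta .
\]
We fix $L_0\geq C$. By (F1), (E2), and the boundedness of $X_1$, there is $C_0$ such that
\begin{equation}\label{Philow}
\Phi_0(Y,\alpha)\geq\max\big\{H^\sharp(Y,\sB(\alpha)),\ \Psi^\sharp(Y)-C_0\big\}\qquad\text{for all }Y\in\cY,\ \alpha\in K .
\end{equation}
Finally, fix $\delta\in(0,1]$ so small that $\Phi(Y,\alpha)\coloneqq\Phi_0(Y,\alpha)-\delta\sum_l\alpha_l$ is still comparable to $|(Y,\alpha)|$, uniformly in $(H,h)$.

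\subsubsection*{The densities}
Let $\Lambda_1$ be a large constant. It must exceed the Lipschitz constant of $\Phi_0$ and two further constants, specified at \eqref{dual} and \eqref{key}, which do not depend on the choices made from now on.

Place inclusions $Z_0,\dots,Z_m$ as in Section~\ref{sspring}, with data $(K_l,\sE_l)$ and with disjoint closures contained in $Q$. Apply Lemma~\ref{spring} to each of them with $\delta$ and $\Lambda_1$. This gives step functions $\zeta_l$ and a common constant $\beta_1\geq\Lambda_1$.

In $D\coloneqq Q\setminus\bigcup_l\overline{Z_l}$ apply Proposition~\ref{convex} to $\Phi$, with a constant at least $\beta_1$ in place of $\Lambda$, and with
\[
\theta(Y,\alpha)\coloneqq\overline Y\text{ on }\partial Q,\qquad\theta(Y,\alpha)\coloneqq\alpha_l\zeta_l\text{ on }\partial Z_l .
\]
This gives a constant $\beta_2\geq\beta_1$. Put $\beta_3\coloneqq\beta_2+\Lambda_1$. We keep all the weak zones, set $\psi\coloneqq\beta_3|\lambda|$ in the rest of $[0,1)^N$, and define
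\[
W(x,\xi)\coloneqq\beta_3\dist(\xi,\cW(x))+\dist(\xi,\cW(x))^p,
\]
where $\cW(x)=\{0\}$ outside the cubes $Z'_l$. On the null sets $\partial Z'_l$ we redefine $W$ as the larger of the two adjacent values. Both densities are extended periodically.

Assumptions~\ref{ass} hold with a constant $\beta$ depending only on $N,d,p,\Lambda,R$. Neither $W$ nor the weak zones depend on $(H,h)$, and both densities are upper semicontinuous in $x$. In the convex case, every $W(x,\cdot)$ is convex.

\subsubsection*{The energy of one cell}
Let $u\in SBV(Q;\R^d)$. Proposition~\ref{convex}(b) provides $o$ and $(Y,\alpha)$. On each $\partial Z_l$, the boundary term of that proposition and the jump energy together dominate $\beta_1\|u-o-\alpha_l\zeta_l\|_{\partial Z_l}$, with the trace taken from inside $Z_l$. So we can add the inequalities of Lemma~\ref{spring}(b), which provide $\hat\alpha\in K$. The terms $\delta\alpha_l$ turn $\Phi$ into $\Phi_0$, and the terms $\Lambda_1|\alpha_l-\hat\alpha_l|$ allow us to replace $\alpha$ by $\hat\alpha$. The choice of $\beta_3$ leaves a surplus $\Lambda_1\int_D|\nabla u|\de x$. After adding $o$ to all the $Y_\omega$, we obtain from \eqref{Philow}
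\begin{equation}\label{cell}
E(u;Q)\geq\max\big\{H^\sharp(Y,B'),\Psi^\sharp(Y)-C_0\big\}+\Lambda_1\Big|\int_Q\nabla u\de x-B'\Big|+\Lambda_1\|u-\overline Y\|_{\partial Q},
\end{equation}
where $B'\coloneqq\sB(\hat\alpha)$.

\subsection{The bulk energy density}

\subsubsection*{Lower bound}
For $\Xi\in\Mat$ let
\[
H_\Xi(A)\coloneqq\min_{B\in\Mat}\{H(A,B)-\Xi\cdot B\}.
\]
By (E2) and (E3), $H_\Xi$ is $\Lambda$-Lipschitz, bounded below, and continuous in $\Xi$. It is quasiconvex: given a piecewise affine periodic $\varphi$, choose on each piece a minimizer $B$ for $H_\Xi(A+\nabla\varphi)$ and apply (E1). The subgradients of the convex functions $H(A,\cdot)$ are uniformly bounded for $|A|,|B|\leq R$. So, for large $\Lambda_1$,
\begin{equation}\label{dual}
H(A,B)=\max_{|\Xi|\leq\Lambda_1}\{H_\Xi(A)+\Xi\cdot B\}\qquad\text{for }|A|,|B|\leq R .
\end{equation}

Let $\cF$ consist of the pairs $(H_\Xi,\Xi)$ with $|\Xi|\leq\Lambda_1$, together with the pair $(\Psi-C_0,0)$. Given an $SBV$ function $u$, apply \eqref{cell} in each cell $z+Q$ of its domain. Call $Y^z$ the resulting vertex values, and let $\eta_z\coloneqq\|u(z+\cdot)-\overline{Y^z}\|_{\partial Q}$. Then $\Lambda_1\eta_z\leq E(u;z+Q)$ and, for all $(\phi,\Xi)\in\cF$,
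\begin{equation}\label{cell2}
E(u;z+Q)\geq\int_Q\phi(\nabla\widehat{Y^z})\de x+\int_{z+Q}\Xi\cdot\nabla u\de x+\Lambda_1\eta_z .
\end{equation}

Let $\hat u$ be the continuous piecewise affine function with $\hat u(z)=Y^z_0$. If the cells $z+Q$ and $z'+Q$ share a face $\Gamma$ with vertex $a$, comparison of the traces on the part of $\Gamma$ nearest to $a$ gives
\[
2^{1-N}\big|Y^z_{a-z}-Y^{z'}_{a-z'}\big|\leq\eta_z+\eta_{z'}+|Du|(\Gamma).
\]
The cells around a vertex are connected through faces. Hence
\[
\big\|\nabla\hat u(z+\cdot)-\nabla\widehat{Y^z}\big\|_{L^\infty(Q)}\leq C(N)\sum_{|z'-z|_\infty\leq1}\big(\eta_{z'}+|Du|(z'+\partial Q)\big).
\]

Let $V$ be a finite union of cells, and let $V'$ be the union of the closed cells that meet $\overline V$. We assume that $V'$ lies in the domain of $u$. Sum \eqref{cell2} over the cells of $V$, and recall that $\phi$ is $\Lambda$-Lipschitz. If $\Lambda_1\geq C(N)\Lambda$, the errors are absorbed by the terms $\Lambda_1\eta_z$, by the energy of the cells in $V'\setminus V$, and by the jump energy on the faces. Therefore
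\begin{equation}\label{key}
E(u;V')\geq\int_V\big(\phi(\nabla\hat u)+\Xi\cdot\nabla u\big)\de x\qquad\text{for all }(\phi,\Xi)\in\cF .
\end{equation}

If $u$ competes in \eqref{Hhom}, we choose the $Y^z$ so that $\hat u-Ax$ is $k\Z^N$-periodic. Apply \eqref{key} to the cells of $jkQ$, divide by the volume, and let $j\to\infty$. The quasiconvexity of $\phi$ yields
\begin{equation}\label{low}
H_{\hom}(A,B)\geq\phi(A)+\Xi\cdot B\qquad\text{for all }A,B\in\Mat,\ (\phi,\Xi)\in\cF .
\end{equation}
By \eqref{dual}, $H_{\hom}(A,B)\geq H(A,B)$ for $|A|,|B|\leq R$.

\subsubsection*{Upper bound}
Let $|A|,|B|\leq R$, and take $\alpha$ from (F2). Define $u_k$ in $D$ by Proposition~\ref{convex}(a) with $q=(Y^A,\alpha)$, and in each $Z_l$ by Lemma~\ref{spring}(a). The traces agree on $\partial Z_l$. Since the trace on $\partial Q$ is $\overline{Y^A}$, the extension $u_k(x+z)\coloneqq u_k(x)+Az$ does not jump between cells. The bulk energy tends to zero and $\int_Q\nabla u_k\de x\to\sB(\alpha)=B$. By \eqref{Phiup},
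\[
E(u_k;[0,1)^N)\to\Phi(Y^A,\alpha)+\delta\sum_l\alpha_l=\Phi_0(Y^A,\alpha)\leq H(A,B).
\]
As $H_{\hom}$ is continuous, $H_{\hom}(A,B)\leq H(A,B)$.

\subsection{The surface energy density}

By \eqref{low} and \eqref{compat}, for all $t>0$ we have
\[
t\Psi(M)-C_0\leq H_{\hom}(tM,0)\leq H_{\hom}(0,0)+t\Psi_{\hom}(M).
\]
Hence $\Psi\leq\Psi_{\hom}$. Conversely, take the function of Proposition~\ref{convex}(a) for $q=(Y^M,0)$, set it equal to zero in the inclusions, and extend it as above. It competes in \eqref{Phom}, so \eqref{Phiup} gives $\Psi_{\hom}(M)\leq\Phi(Y^M,0)\leq\Psi(M)$. By Lemma~\ref{surf}, $h_{\hom}=h$. This proves \eqref{exact}.

\subsection{Continuous densities and the homogenized functional}

\begin{proof}[Proof of Corollary~\ref{cor}]
Set
\[
W_k(x,\xi)\coloneqq\sup_ye^{-k|x-y|}W(y,\xi),\qquad\psi_k(x,\lambda,\nu)\coloneqq\sup_ye^{-k|x-y|}\psi(y,\lambda,\nu).
\]
These functions satisfy Assumptions~\ref{ass} with the same $\beta$. They are Lipschitz in $x$, with constants $k\beta(1+|\xi|^p)$ and $k\beta|\lambda|$. The function $\psi_k$ is also continuous in $(\lambda,\nu)$, because every $\psi(y,\cdot,\cdot)$ is a $\beta$-Lipschitz function of $\lambda\otimes\nu$. Thus Theorem~\ref{AMMZ} applies.

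By upper semicontinuity in $x$, we have $W_k\downarrow W$ and $\psi_k\downarrow\psi$ at every point. The energy of each competitor in \eqref{Hhom} and \eqref{Phom} therefore decreases to its limit value, and so do the infima. The claim follows from \eqref{exact}, Lemma~\ref{surf}, and Dini's theorem.
\end{proof}

It remains to prove \eqref{exactI}. Since $W\leq W_k$ and $\psi\leq\psi_k$, the inequality $\leq$ follows from Theorem~\ref{AMMZ} and Corollary~\ref{cor}.

For the opposite inequality, let $u_n\to g$ in $L^1$ and $\nabla u_n\rightharpoonup G$ in $L^p$. Passing to a subsequence, we may assume that $E_{\eps_n}(u_n)$ has a finite limit and that the energy measures converge weakly* in $\Omega$ to a measure $\mu$. Let $v_n(x)\coloneqq\eps_n^{-1}u_n(\eps_nx)$, and let $g_n(x)\coloneqq\eps_n\hat v_n(x/\eps_n)$.

By \eqref{TP} and \eqref{cell}, the vertex values $Y^z_\omega$ of $v_n$ differ from its mean on $z+Q$ by at most $C(1+E(v_n;z+Q))$. Applying \eqref{TP} also on unions of adjacent cells and rescaling, we find
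\[
\|g_n-u_n\|_{L^1(\Omega')}\leq C\eps_n\big(\cL(\Omega)+E_{\eps_n}(u_n)\big)
\]
for $\Omega'\Subset\Omega$ and large $n$. Thus $g_n\to g$ in $L^1_{\rm loc}(\Omega;\R^d)$.

Let $O\Subset\Omega$ be an open ball and let $(\phi,\Xi)\in\cF$. The function $\phi$ is quasiconvex, bounded below, and of linear growth. For such functions, the theorem of Ambrosio and Dal Maso \cite{AD} states that
\[
\liminf_{n\to\infty}\int_O\phi(\nabla g_n)\de x\geq\int_O\phi(\nabla g)\de x+\int_{O\cap S_g}\phi^\infty([g]\otimes\nu_g)\de\cH,
\]
where $\phi^\infty\geq0$ is the recession function. Apply \eqref{key} to $v_n$ and to the cells that meet $\eps_n^{-1}O$. In the limit,
\[
\mu(\overline O)\geq\int_O\big(\phi(\nabla g)+\Xi\cdot G\big)\de x+\int_{O\cap S_g}\phi^\infty([g]\otimes\nu_g)\de\cH .
\]
We now differentiate these measures. A countable dense set of matrices $\Xi$, together with \eqref{dual}, gives $\mathrm d\mu/\mathrm d\cL\geq H(\nabla g,G)$ a.e. The pair $(\Psi-C_0,0)$ shows that the singular part of $\mu$ dominates $h([g],\nu_g)\cH$ on $S_g$. Since $\lim_nE_{\eps_n}(u_n)\geq\mu(\Omega)$, the proof of Theorem~\ref{main} is complete. \qed

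\appendix
\section{Two technical results}\label{app}

The first lemma adapts to $SBV$ an argument, based on the weak $L^1$ estimate, which Zhang \cite{Zh} used for subsets of the conformal matrices.

\begin{lemma}\label{rigid}
Let $\sE=e_1\otimes e_1+e_2\otimes e_2$, and let $K\subset\R$ be compact and non-empty. For every $u\in SBV(Q;\R^d)$ there are $o\in\R^d$ and $\alpha\in K$ with
\[
\|u-o-\alpha\sE x\|_{\partial Q}\leq C(N,d)\,\eta,\qquad\eta\coloneqq\int_Q\dist(\nabla u,K\sE)\de x+|D^su|(Q).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the orthogonal projection of $\Mat$ onto $\sE^\perp$, so that $|\pi Du|(Q)\leq\eta$. The symmetrized derivative of $v\coloneqq(u^2,-u^1,0,\dots,0)\colon Q\to\R^N$ then has mass at most $C\eta$. By the Korn--Poincar\'e and trace inequalities for functions of bounded deformation \cite[Chapter~II]{Te}, there is an affine map $r$ with skew-symmetric gradient such that
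\[
\|v-r\|_{L^1(Q)}+\|v-r\|_{\partial Q}\leq C\eta .
\]
The last $N-2$ components of $r$ have coefficients of size $C\eta$. By skew-symmetry, we may thus assume that $r=(o^2+\alpha'x_2,-o^1-\alpha'x_1,0,\dots,0)$ with $\alpha'\in\R$. We apply \eqref{TP} to $u^3,\dots,u^d$, and obtain $o\in\R^d$ such that $\varphi\coloneqq u-o-\alpha'\sE x$ satisfies $\|\varphi\|_{L^1(Q)}+\|\varphi\|_{\partial Q}\leq C\eta$.

It remains to show that $\dist(\alpha',K)\leq C\eta$. Since $\sE$ has rank two, the map $a\mapsto\pi(a\otimes\xi)$ is injective for $\xi\neq0$. For $w\in C_c^\infty(\R^N;\R^d)$, the gradient $\nabla w$ is therefore obtained from $\pi\nabla w$ by a Fourier multiplier which is homogeneous of degree zero and smooth away from the origin. Such multipliers are of weak type $(1,1)$ \cite{St}. By mollification and Fatou's lemma,
\[
s\,\cL(\{|\nabla w|>s\})\leq C|\pi Dw|(\R^N)\qquad\text{for all }s>0
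\]
holds for every compactly supported $w\in BV$.

Take $w=\chi\varphi$, where $\chi\in C_c^\infty(Q)$ equals one on a set of measure $\frac12$. Then $|\pi Dw|(\R^N)\leq C\eta$. Using also Chebyshev's inequality, we find a point at which both $|\nabla u-\alpha'\sE|$ and $\dist(\nabla u,K\sE)$ are at most $C\eta$. This proves the claim.
\end{proof}

\begin{lemma}\label{super}
For every $n$ there are compact sets $K_1,\dots,K_{24n}\subset[0,1]$ with the following property. If $X\subset\R^n$ is a closed cube and $f\colon X\to\R$ is $L$-Lipschitz, there is a convex, $C(X)L$-Lipschitz function $\widetilde f\colon\R^n\times\R^{24n}\to[\min f,\infty)$ such that
\[
f(x)=\min\big\{\widetilde f(x,\gamma):\ \gamma\in K_1\times\dots\times K_{24n}\big\}\qquad\text{for all }x\in X .
\]
\end{lemma}

\begin{proof}
We may assume that $X=[0,1]^n$. Let $\mathsf C\subset[0,\frac1{15}]$ be the set of numbers $a=\sum_{k\geq1}a_{(k)}16^{-k}$ with digits $a_{(k)}\in\{0,1\}$. If the digits of $a,a'\in\mathsf C$ first differ in place $k$, then
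\begin{equation}\label{gaps}
\tfrac{14}{15}16^{-k}\leq|a-a'|\leq\tfrac{16}{15}16^{-k}.
\end{equation}

\emph{Step 1: a flat surjection.}
By \eqref{gaps}, the function $\varrho(a)\coloneqq\sum_ka_{(k)}256^{-k}$ satisfies $|\varrho(a)-\varrho(a')|\leq2|a-a'|^2$. Writing each base-$256$ digit in binary shows that $(a_0,\dots,a_7)\mapsto\sum_j2^j\varrho(a_j)$ maps $\mathsf C^8$ onto $[0,1]$. We obtain a surjection $P\colon\mathsf C^{8n}\to X$ with
\begin{equation}\label{flat}
|P(y)-P(y')|\leq256\,|y-y'|^2 .
\end{equation}

\emph{Step 2: a concave parabola.}
Let $\phi(a)\coloneqq2a+a^2$, $\mathsf C'\coloneqq\phi(\mathsf C)$, and $\mathsf C''\coloneqq\{a+\phi(a):a\in\mathsf C\}$. We claim that the convex function $\ell(a,b,c)\coloneqq2a-b+12|a+b-c|$ satisfies
\begin{equation}\label{parabola}
\min\{\ell(a,b,c):b\in\mathsf C',\ c\in\mathsf C''\}=-a^2\qquad\text{for }a\in\mathsf C .
\end{equation}
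The value $-a^2$ is attained at $b=\phi(a)$ and $c=a+\phi(a)$.

In general, write $b=\phi(a')$ and $c=a''+\phi(a'')$, and put $r\coloneqq|a-a''|$ and $s\coloneqq|\phi(a')-\phi(a'')|$. The difference quotients of $\phi$ on $\mathsf C$ lie in $[2,\frac{32}{15}]$. If $rs\neq0$, then \eqref{gaps} shows that $s/r\in16^j[\frac74,\frac52]$ for some $j\in\Z$, so that $s/r\geq\frac74$ or $s/r\leq\frac5{32}$. In all cases,
\[
|a+b-c|\geq|r-s|\geq\tfrac14(r+s).
\]
Hence $|b-\phi(a)|\leq s+3r\leq12|a+b-c|$, and $\ell(a,b,c)\geq2a-\phi(a)=-a^2$.

\emph{Step 3: conclusion.}
The sets $K_l$ are $8n$ copies of each of $\mathsf C,\mathsf C',\mathsf C''$. For $\gamma=(y,b,c)\in(\R^{8n})^3$ and $L'\coloneqq512L$, set
\begin{multline*}
f_0(x,\gamma)\coloneqq\sup_{y'\in\mathsf C^{8n}}\Big\{f(P(y'))+L|x-P(y')|+L'\big(2y\cdot y'-|y'|^2\big)\Big\}\\
+L'\sum_{i=1}^{8n}\ell(y_i,b_i,c_i).
\end{multline*}
This function is convex and $C(n)L$-Lipschitz. For $y\in\mathsf C^{8n}$, by \eqref{parabola}, its minimum over the admissible $b$ and $c$ is
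\[
\sup_{y'\in\mathsf C^{8n}}\big\{f(P(y'))+L|x-P(y')|-L'|y-y'|^2\big\}.
\]
By \eqref{flat}, the supremum is attained at $y'=y$, and it equals $f(P(y))+L|x-P(y)|$. Since $P$ is onto and $f$ is $L$-Lipschitz, the minimum of this quantity over $y$ is $f(x)$. We take $\widetilde f\coloneqq\max\{f_0,\min f\}$.
\end{proof}

\end{document}
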